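# Limits of the Static Approximation in the Quantum K-Satisfiability Problem at Large K

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider random $K$-SAT with $N$ spins and connectivity $\gamma=x\,2^K\ln2$ in a transverse field $\Gamma$. Limits are taken in the order $N\to\infty$, $\Gamma\to0$, $K\to\infty$. For $K^{-1+\varepsilon}\le x\le1-e^{-\sqrt K}$ we prove that the ground state energy per spin is asymptotic to
$$-\frac{\Gamma}{K}\max\left\{\ln\frac1x,\ \frac{2(1-x)}{x\sqrt{eK\ln2}}\right\}.$$
The same maximum determines the norm of the adjacency matrix of the graph of solutions. The static approximation gives only the first branch. Within the stated range it is therefore asymptotically exact above $\gamma_*=4\sqrt{(\ln2)/e}\;2^K/(\sqrt K\ln K)$. Below $\gamma_*$ an entangled state describing a hard-core gas of flipped spins does better, by a factor that grows to a power of $K$.

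## I. INTRODUCTION

The quantum adiabatic algorithm [2] follows the ground state of
$$\hat H=\mathcal H_{\rm cl}(\hat\sigma^z_1,\dots,\hat\sigma^z_N)-\Gamma\sum_i\hat\sigma_i^x \tag{1}$$
as the field $\Gamma$ is lowered. When the classical problem has many solutions, a weak field chooses among them. To first order in $\Gamma$ the energy is $-\Gamma\|\mathcal A\|$, where $\mathcal A$ is the adjacency matrix of the graph joining solutions that differ by one spin flip.

Knysh and Smelyanskiy [1] introduced this norm for random $K$-SAT under the name Quantum Model B. They evaluated it assuming replica symmetry and using the static approximation, which at zero temperature amounts to minimizing over product states. They noted that the latter approximation spoils the value of the norm even as $\Gamma\to0$, but did not estimate the error.

Later work went beyond the static approximation with the quantum cavity method [3], which is heuristic and has been applied numerically to problems with degenerate solutions, such as coloring [4]. The closest analytical result is that of Foini, Semerjian and Zamponi [5] for the random subcubes model [6]. There every cluster of solutions is a subcube by definition, and a weak field selects the largest one. General bounds on product-state approximations [7] measure the error against the total interaction strength, so they do not resolve a term of order $\Gamma$.

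On the classical side, the satisfiability threshold $\gamma_c=2^K\ln2-O(K)$ [8] is now known exactly [9], and subcubes of solutions have been studied as implicants [10]. Norms of other subgraphs of the hypercube are treated in Ref. [11]. We know of no earlier determination of $\|\mathcal A\|$ for random $K$-SAT.

The central result of this paper is the large-$K$ asymptotics of $\|\mathcal A\|$ in the range given in the abstract, obtained without either assumption of Ref. [1]. It shows how far the static approximation can be improved. Above a connectivity $\gamma_*$, no state improves on it at leading order, and the largest subcube gives the correct energy. Below $\gamma_*$ we construct a better state and prove that it is asymptotically optimal.

Section II defines the models and states the results. In Sec. III we derive an entropy inequality for the ground state, and in Sec. IV we use it to bound the norm. Matching trial states are constructed in Sec. V, and finite $\Gamma$ is treated in Sec. VI. Two lemmas of a standard kind are proved in the Appendices.

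## II. THE WEAK-FIELD LIMIT OF RANDOM K-SAT: MODELS AND RESULTS

An instance has a Poisson number of constraints, with mean $\gamma N$. Each constraint is an ordered $K$-tuple of literals, drawn independently and uniformly from the $2N$ possibilities. It is violated when all its literals are false, and $\mathcal H_{\rm cl}$ is twice the number of violated constraints. This ensemble differs from that of Ref. [1] by $O(1)$ constraints on average.

Let $E_0$ be the lowest eigenvalue of (1), and let $F=\langle E_0\rangle/N$, where brackets denote the disorder average. The static approximation replaces $E_0$ by the minimum over $m\in[-1,1]^N$ of the effective Hamiltonian [1]
$$\mathcal H_{\rm eff}(m)=2\sum_{\rm constraints}\ \prod_{k=1}^K\frac{1+J_km_{i_k}}2-\Gamma\sum_i\sqrt{1-m_i^2}.$$
Here $J_k$ is the value of spin $i_k$ that makes the $k$th literal false. We write $F_{\rm st}=\langle\min\mathcal H_{\rm eff}\rangle/N$. Let $D$ be the largest dimension of a subcube of solutions. For an unsatisfiable instance we set $D=\|\mathcal A\|=0$.

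We use the notation
$$\alpha=2^{-K}\gamma=x\ln2,\qquad L=\ln K,$$
$$\ell_0=\ln\frac1x,\qquad \ell_1=\frac{2(1-x)}{x\sqrt{eK\ln2}},\qquad \ell=\max(\ell_0,\ell_1).$$
Throughout, $\varepsilon\in(0,1/2)$ is fixed and
$$K^{-1+\varepsilon}\le x\le1-e^{-\sqrt K}. \tag{2}$$
To define $X\simeq Y$, take the upper and lower limits of $X/Y$ as $N\to\infty$, and then as $\Gamma\to0$ if $\Gamma$ is present. We require both to tend to 1 as $K\to\infty$, uniformly over (2).

**Theorem 1.** *In the range (2), $\ \langle\|\mathcal A\|\rangle/N\simeq\ell/K$ and $\langle D\rangle/N\simeq\ell_0/K$.*

**Theorem 2.** *In the range (2), $\ -F/\Gamma\simeq\ell/K$ and $-F_{\rm st}/\Gamma\simeq\ell_0/K$.*

The statement about $D$ is a routine moment calculation. The main difficulty is the upper bound on $\|\mathcal A\|$.

The ratio $\ell_1/\ell_0$ decreases with $x$, and it equals $1+o(1)$ at
$$\gamma_*=4\sqrt{\frac{\ln2}{e}}\ \frac{2^K}{\sqrt K\ln K}.$$
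Within (2), the ratio $F/F_{\rm st}$ therefore behaves as follows.

- It tends to 1 for $\gamma\ge\gamma_*$.
- It tends to $1/c$ for $\gamma=c\gamma_*$ with fixed $c<1$.
- It has order $K^{a-1/2}/\ln K$ for $x=K^{-a}$ with fixed $1/2<a<1$.

Below, $o(\cdot)$, $O(\cdot)$ and $\gg$ refer to $K\to\infty$. Constants may depend on $\varepsilon$ and on an arbitrarily small fixed $\delta>0$. The symbol $o_N(1)$ and the abbreviation w.h.p. (with high probability) refer to $N\to\infty$ at fixed $K$. We take $N$ large enough to absorb $o_N(1)$ errors. To prove uniformity, it suffices to treat sequences $x=x(K)$, and we may pass to subsequences. The binary entropy in nats is denoted by $h$.

## III. AN ENTROPY INEQUALITY FOR THE GROUND STATE

Sections III and IV prove the following upper bound. Its tolerance to deletions will be needed at finite $\Gamma$.

**Proposition 1.** *In the range (2) there is $\kappa=\kappa(K)>0$ such that, w.h.p., every instance obtained by deleting at most $\kappa N$ constraints satisfies*
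$$K\|\mathcal A\|/N\le(1+o(1))\ell,\qquad KD/N\le(1+o(1))\ell_0 .$$

Deleting constraints can only increase both quantities. We therefore also delete all constraints in which a spin is repeated. W.h.p. at most $2\kappa N$ constraints are then deleted in total, and at most $2\gamma N$ remain. Until Sec. V, "solution" refers to the remaining constraints.

### A. First moment bound

Consider a finite set of objects $\omega$, each with a prescribed set $\mathcal X(\omega)$ of *excluded* $K$-tuples. The *weight* of $\omega$ is $w(\omega)=|\mathcal X(\omega)|/N^K$. Let $n(\omega)$ count the constraints of the original instance that lie in $\mathcal X(\omega)$. Fix a reference measure $P$ on the objects, of total mass at most 1 and independent of the instance.

**Lemma 1.** *If $\kappa(K)$ is small enough, then w.h.p. every distribution $Q$ supported on $\{n(\omega)\le2\kappa N\}$ satisfies*
$$\alpha\,\mathbb E_Qw\le N^{-1}{\rm KL}(Q\|P)+e^{-K}.$$

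*Proof.* The variable $n(\omega)$ is Poisson with mean $\alpha Nw(\omega)$. For $\theta>0$, the sum
$$Y=\sum_\omega P(\omega)\exp\{\alpha Nw(\omega)(1-e^{-\theta})-\theta n(\omega)\}$$
has mean at most 1, so $Y\le N$ w.h.p. By Jensen's inequality, the $Q$-average of the exponent is at most ${\rm KL}(Q\|P)+\ln Y$. Since $\alpha w\le2^K$, it suffices to take $\theta$ large and then $\kappa$ small. ∎

Two consequences follow by taking $Q$ to be a point mass.

First, a subcube of dimension $fN$ excludes the tuples with no true literal on a fixed spin. Their weight is $(1+f)^K$, so
$$\alpha(1+f)^K\le\ln2+h(f)+2e^{-K}.$$
This forces $f=O(L/K)$. If $f\ge e^{-2\sqrt K}$ then $h(f)=o(Kf)$, and otherwise $Kf=o(\ell_0)$. In both cases $Kf\le(1+o(1))\ell_0$, which is the bound on $D$.

Second, call a spin *free* in a solution if flipping it gives a solution. A solution with $fN$ free spins excludes the tuples that are all false, and those whose only true literal is on a free spin. Hence
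$$\alpha(1+Kf)\le\ln2+h(f)+2e^{-K}.$$
The norm is at most the largest degree, so this proves Proposition 1 when $x\to1$.

In the rest of Secs. III and IV we assume that $\ell_0$ is bounded away from zero.

### B. Localization and decorrelation

The next lemma is a multi-overlap argument of the kind used in Ref. [12].

**Lemma 2.** *W.h.p. every connected component of the graph of solutions is covered by at most $K$ Hamming balls of radius $\tau N$, where $\tau=2L/K$.*

*Proof.* Put $d=\lceil\tau N\rceil$. Choose centers in the component one at a time, each at distance exactly $d$ from the nearest earlier center. By connectedness, this can be continued until the balls cover the component.

Suppose that $K$ centers are chosen. The tuples violated by at least one of them have weight at least
$$K-\tbinom K2(1-\tau)^K\ge K-1 .$$
There are at most $2^NK!\binom Nd^K$ possible sequences of centers. Lemma 1 gives $\alpha(K-1)=O(L^2)$, contradicting (2). ∎

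For a solution $s$, let $Y_i(s)$ record the value of spin $i$ and whether it is free. The following form of the pinning lemma [13] is proved in Appendix A.

**Lemma 3.** *There is a unit vector $\psi\ge0$, supported in one component, with $(\psi,\mathcal A\psi)\ge\|\mathcal A\|-o_N(1)N$ and the following property. Under $\mu=\psi^2$, the joint law of $Y_{i_1},\dots,Y_{i_K}$ is within total variation distance $o_N(1)$ of the product of its marginals, on average over $i_1,\dots,i_K$.*

Let $\xi_i$ be the more likely value of spin $i$ under $\mu$, and define
$$p_i=\mu(s_i\ne\xi_i),\qquad a_i=\mu(s_i=\xi_i,\ i\text{ is free}),\qquad t_i=\sqrt{p_ia_i}.$$
For a set $B$ of spins we write
$$[f]_B=\frac KN\sum_{i\in B}f_i,\qquad G(B)=2[t]_B .$$
The subscript is omitted when $B$ contains all spins. The $j$-fold sum with prefactor $(K/N)^j$ is written $[\,\cdot\,]_{B^j}$.

The Cauchy–Schwarz inequality gives $(\psi,\hat\sigma^x_i\psi)\le2t_i$. It therefore suffices to prove
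$$2[t]\le(1+o(1))\ell. \tag{3}$$

One of the balls of Lemma 2 has $\mu$-measure at least $1/K$. By Lemma 3, the distance from its center has variance $o_N(1)N^2$. The mean distance is thus at most $(\tau+o_N(1))N$. It is also at least $\sum_ip_i$, so
$$[p]\le3L. \tag{4}$$

### C. Marked samples

Set $R=\lfloor K/L^3\rfloor$ and $\chi(z)=1-e^{-z}$. Choose any numbers $0\le r_i\le Ra_i$, which we call *marks*. Marks that are not specified are zero.

A literal on spin $i$ is *active* if it is true in $\xi$. To an active literal we attach the pair $(q,r)=(p_i,r_i)$, and to an inactive one the pair $(1-p_i,0)$. For a $K$-tuple $c$ of literals define
$$z(c)=R\prod_kq_k+\sum_kr_k\prod_{k'\ne k}q_{k'},\qquad \Phi=N^{-K}\sum_c\chi(z(c)).$$

**Lemma 4.** *W.h.p., uniformly over all choices of marks,*
$$\alpha\Phi\le\ln2+o(1)+C, \tag{5}$$
*with $C=C_1=2L[r]/K$. If the marks are integers with support $U$, one may instead take*
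$$C=C_2=\frac1K\left(2L[1]_U+\Big[r\ln\frac1a+\frac{r^2}{Ra}\Big]_U\right).$$

*Proof.* Let $Q$ be the law of $R$ independent samples of the following kind. Draw $s$ from $\mu$. Then flag each free spin with $s_i=\xi_i$ independently, with probability $r_i/(Ra_i)$.

A tuple is excluded if, in some sample, it is all false or its only true literal is on a flagged spin. No remaining constraint is excluded. By Lemma 3, one sample excludes $c$ with probability $z(c)/R$, up to an error whose average over $c$ is $o_N(1)$. Hence $\mathbb E_Qw\ge\Phi-o_N(1)$.

For the reference measure, choose $\xi$ uniformly. Let each spin of each sample differ from $\xi$ independently with probability $3L/K$. By (4), the spins contribute at most $\ln2+O(RL^2/K)=\ln2+o(1)$ to ${\rm KL}(Q\|P)/N$.

If the reference flags are independent with probability $K^{-2}$, they contribute at most $C_1+o(1)$.

For the second bound, give each integer profile $(r_i)$ the reference weight $(1-1/K)^{N-|U|}K^{-2|U|}$. These weights sum to at most 1. Given the profile, flag spin $i$ with probability $b_i=r_i/R$. The profile costs $2L[1]_U/K+o(1)$ per spin. In each sample, the flag at $i$ costs
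$$h(b_i)-a_ih(b_i/a_i)\le b_i\big(\ln(1/a_i)+b_i/a_i\big).$$
Summing gives $C_2$, and Lemma 1 completes the proof. ∎

In particular,
$$\Phi\le(1+o(1))/x\quad\text{whenever }C=o(1). \tag{6}$$

We also need lower bounds on $\Phi$ that involve only a set $B$. Put $u=[p]_B$, and for $j$ spins of $B$ put
$$z_j=R\prod_{k\le j}p_k+\sum_{k\le j}r_k\prod_{k'\le j,\ k'\ne k}p_{k'} .$$
In each tuple, select every position holding an active literal of $B$ independently with probability $\theta$. Keep only the outcomes with exactly $j$ selected positions.

By concavity, $\chi(qz)\ge q\chi(z)$ for $0\le q\le1$, so the factors $q$ of unselected positions can be taken outside $\chi$. Summing over one such position gives $1-\theta u/K$. Thus
$$\Phi\ge\binom Kj\Big(\frac\theta K\Big)^j\Big(1-\frac{\theta u}K\Big)^{K-j}[\chi(z_j)]_{B^j}. \tag{7}$$
With $\theta=j/\max(j,u)$ this yields, for $1\le j\le K$,
$$\Phi\ge\big(e\max(j,u)\big)^{-j}\,[\chi(z_j)]_{B^j}. \tag{8}$$

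## IV. UPPER BOUND ON THE NORM

We sort the spins by $p_i$. Strongly fluctuating spins produce the branch $\ell_0$, and rarely flipped spins produce $\ell_1$. The spins in between contribute $o(\ell)$.

Each spin contributes $O(1/N)$ to a sum $[\,\cdot\,]$. By shrinking a set, we can therefore lower such a sum to any prescribed value, up to $o_N(1)$.

### A. Strongly fluctuating spins

Let $B_{\rm s}=\{i:p_i>1/L\}$. We claim that
$$G(B_{\rm s})\le\ell_0+o(\ell). \tag{9}$$
By (4), $[1]_{B_{\rm s}}\le3L^2$ and $G(B_{\rm s})\le6L^{3/2}$. So we may assume $\ell_1<L^2$, which implies $2\ell_0\le\ln R+O(\ln L)$.

Put $\lambda_i=1$ if $p_i\ge1/6$, and $\lambda_i=\sqrt{p_i}$ otherwise. Define
$$S_i=\lambda_i\Big(1+\ln\frac1{\lambda_i}\Big),\qquad d_i=\lambda_i\ln\frac1{p_i}+\ln\frac1{1-p_i}.$$
For large $K$, every $i\in B_{\rm s}$ satisfies
$$2t_i\le2\sqrt{p_i(1-p_i)}\le S_i,\qquad d_i\le\Big(2-\frac1{\ln L}\Big)S_i . \tag{10}$$
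For $p_i\ge1/6$ this follows from $S_i=1$ and $d_i\le\ln7.2<2$. For $p_i<1/6$, the lower bound on $S_i$ is immediate when $\lambda_i\le1/e$, and otherwise follows from $1+\frac12\ln6>2\sqrt{1-e^{-2}}$. The upper bound on $d_i$ follows from $d_i\le2S_i-\lambda_i$ and $\lambda_i>L^{-1/2}$.

Suppose that some $B\subset B_{\rm s}$ has $[S]_B=\ell_0+\delta\ell_0^{2/3}$. Use no marks. Draw $K$ literals independently, with relative weights $\lambda_i$ for active literals of $B$, $1$ for inactive literals of $B$, and $q$ for all other literals. The total weight is $N(1+[\lambda]_B/K)$.

Let $X$ be the sum of $\ln(1/q)$ over the positions that fall in $B$. Take the other factors $q$ outside $\chi$, and apply Jensen's inequality with this distribution. Since $\chi(z)\ge z/(1+z)$,
$$\ln\Phi\ge[S]_B-o(1)-\mathbb E\ln(1+e^X/R).$$
By (10) and the bound on $\ell_0$,
$$\mathbb EX\le[d]_B\le\ln R-\frac L{5\ln L}.$$
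Every summand of $X$ lies in $[0,\ln L]$, so ${\rm Var}\,X=O(\ell_0\ln L)$. With $X_0=\ln R-L/(10\ln L)$ we obtain
$$\mathbb E\ln(1+e^X/R)\le\frac{e^{X_0}}R+\mathbb E(X-X_0)_+\le o(1)+\frac{{\rm Var}\,X}{X_0-\mathbb EX}=o(\ell_0^{2/3}).$$
This contradicts (6). Hence $G(B_{\rm s})\le[S]_{B_{\rm s}}\le\ell_0+\delta\ell_0^{2/3}$, proving (9).

### B. Intermediate spins

These spins may have flip probabilities on many different scales. A first-passage argument handles the scales together.

**Lemma 5.** *Suppose $p_i\le e^{-T}$ on $B$, where $T\ge\ln L$. Put $u=[p]_B$ and $g=[t]_B$.*

*(a) We have $u\le1+2(\ell_0+2)/T$.*

*(b) Let $1<Z\le K$ and $t_{\min}=\min_Bt_i>0$. Put $j_0=\lceil\ln Z/(2\ln(1/t_{\min}))\rceil$. Suppose the marks satisfy*
$$z_j\ge Z\,t_j\prod_{k<j}t_k^2\quad\text{on }B^j,\text{ for all }j\ge j_0. \tag{11}$$
*Then for some $j$ with $j_0\le j\le1+(\ln Z)/T$,*
$$\Phi\ge\frac{\sqrt Z}2\left(\frac g{2e\max(j,u)}\right)^j. \tag{12}$$

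*Proof.* (a) Let $j=\lceil2(\ell_0+2)/T\rceil$, which is $o(L)$, and suppose $u\ge j$. Use no marks. Since $\chi(z)\ge\frac12\min(1,z)$, Eq. (8) gives
$$\Phi\ge\tfrac12e^{-j}\min(R,e^{jT})>3/x .$$
This contradicts (6).

(b) Draw spins from $B$ independently, with probabilities proportional to $t_i$. Then $[f]_{B^j}=g^j\,\mathbb E\{f/(t_1\cdots t_j)\}$.

Let $J$ be the first index for which $t_1\cdots t_J\le Z^{-1/2}$. It lies in the stated range, and some value $j$ has $\mathbb P(J=j)\ge2^{-j}$. On that event,
$$\frac{\chi(z_j)}{t_1\cdots t_j}\ge\frac12\min\Big(\frac1{t_1\cdots t_j},\ Zt_1\cdots t_{j-1}\Big)\ge\frac{\sqrt Z}2 .$$
Substitution into (8) gives (12). ∎

For $Z'\le R$, the *standard marks at level $Z'$* are $r_i=\min(Z't_i,Ra_i)$ for $i\in B$. Since $a_i+p_i\ge t_i$, they satisfy
$$z_j\ge Z't_j\prod_{k<j}\frac{t_k^2}{a_k},\qquad C_1\le\frac{2LZ'g}K. \tag{13}$$
In particular, (11) holds with $Z=Z'$. Spins with $t_i=0$ are always discarded.

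**The case $x\ge K^{-0.45}$.** Suppose that some $B$ disjoint from $B_{\rm s}$ has $g=\delta\ell_0$. Use standard marks at level $Z=x^{-2}\ln L$, for which $C_1=o(1)$. Lemma 5 with $T=\ln L$ gives $\max(j,u)\le2+2\ell_0/\ln L$.

The base of the power in (12) is therefore bounded below by a positive constant. It exceeds 1 unless $\ell_0=O(1)$, and in that case $j\le2$. Hence $\Phi\gg1/x$, contradicting (6). Together with (9), this proves (3) in the present case.

**The case $x<K^{-0.45}$.** We assume this for the rest of Sec. IV. Then
$$\ell\ge0.45L,\qquad \ell=O(K^{1/2-\varepsilon}),\qquad 1/x=O(\ell\sqrt K). \tag{14}$$
We claim that
$$G(\{K^{-0.6}<p_i\le1/L\})=o(\ell). \tag{15}$$
Put $T_1=L/(\ln L)^2$ and $Z=K/(\ell L^{1/3})$. Split the set in (15) into $B_1$, where $p_i\le e^{-T_1}$, and the remainder $B_2$.

We first discard two negligible subsets. Equations (4), (6) and (8), with $j=2$ and no marks, give $[1]_{B_1}\le x^{-1/2}K^{0.1}L^{O(1)}$. So the spins of $B_1$ with $t_i\le Z^{-1/2}$ contribute at most $\ell K^{-0.15}L^{O(1)}$ to $G$. The spins of $B_2$ with $a_i<p_i$ contribute at most $2[p]_{B_2}$, which is $o(L)$ by Lemma 5(a).

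If (15) fails, then for some $\delta$ one of the following three classes of remaining spins contains a set $B$ with $g=\delta\ell$.

*(i) Spins of $B_1$ with $a_i\ge L^{-5}$.* Take $r_i=\lceil Zt_i\rceil$. This is admissible, because $t_i\le e^{-T_1/2}$ is smaller than any power of $1/L$. Condition (11) holds. By (4), $[1]_B\le3LK^{0.6}$, and therefore $C_2=O(L^{-1/3}\ln L)=o(1)$.

Here $j_0\ge2$ and $\max(j,u)=O((\ln L)^2)$. Equation (12) gives, for a constant $c>0$,
$$\Phi\ge c\sqrt Z\,\frac{\ell^2}{(\ln L)^4}=c\,\ell\sqrt K\,\frac{\ell^{1/2}}{L^{1/6}(\ln L)^4}\gg\ell\sqrt K .$$

*(ii) Spins of $B_1$ with $a_i<L^{-5}$.* Take standard marks at level $ZL^{-5}$, for which $C_1=o(1)$. Again $j_0\ge2$. For $j\ge2$, the factor $1/a_1$ in (13) restores (11) with the value $Z$. The lower bound in (i) follows unchanged.

*(iii) Spins of $B_2$.* Take the same standard marks, and apply Lemma 5 with $T=\ln L$ and with $ZL^{-5}\ge\sqrt K$ in place of $Z$. Now $t_i\ge p_i>e^{-T_1}$, so $j_0\ge(\ln L)^2/4$. Also $\max(j,u)=O(L/\ln L)$, so the base in (12) exceeds both $e$ and $\ell/L$. Hence
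$$\Phi\ge\tfrac12\sqrt{ZL^{-5}}\,(\ell/L)^2e^{j_0-2}\gg\ell\sqrt K .$$

In each class, (6) and (14) give a contradiction. This proves (15).

### C. Rarely flipped spins

Let $B_0=\{i:p_i\le K^{-0.6}\}$, and put
$$u=[p]_{B_0},\qquad v=[a]_{B_0},\qquad y=\alpha Ku,\qquad Z=\lfloor K^{0.55}\rfloor .$$
By the Cauchy–Schwarz inequality, $G(B_0)\le2\sqrt{uv}$. By (14), $L^4/(\alpha Z)=o(\ell)$.

Suppose first that $y\ge L^4$. Take $r_i=Za_i$ on $B_0$. Then $z_2\ge r_1p_2+r_2p_1$, and this lower bound is at most $2K^{-0.05}$. Equations (4) and (8) give, for a constant $c>0$,
$$\alpha\Phi\ge c\,yZv/(KL^2).$$
The right side is much larger than $C_1=2LZv/K$. Equation (5) therefore gives $uv=O(L^2/(\alpha Z))=o(\ell)$, so $G(B_0)=o(\ell)$.

Now suppose that $y<L^4$, so that $u\le K^{-\varepsilon/2}$. Define
$$a_*=\min\{1,\max(e^{\delta-y},L^{-5})\},\qquad U=\{i\in B_0:a_i>a_*\},\qquad V=[\min(a/a_*,1)]_{B_0}.$$
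Then $v\le a_*V+[1]_U$. We bound the two terms separately.

To bound $V$, take $r_i=L\min(a_i/a_*,1)$ on $B_0$. Equation (7) with $j=\theta=1$ gives $\Phi\ge(1-o(1))V$, whereas $C_1=2L^2V/K=o(\alpha V)$. Hence
$$V\le(1+o(1))/x. \tag{16}$$

If $U$ is nonempty, then $\ln(1/a_*)\le y-\delta$. Take $r_i=Z$ on $U$. Equation (7) with $j=2$ and $\theta=1$ has a relative error bounded by a negative power of $K$. We obtain
$$\alpha\Phi\ge(y-o(1))\frac{Z[1]_U}K,\qquad C_2\le(y-\delta+o(1))\frac{Z[1]_U}K .$$
By (5), $[1]_U=O(K/Z)$, and so $u[1]_U=O(y/(\alpha Z))=o(\ell)$.

Since $ye^{-y}\le1/e$ and $y<L^4$, we have $ya_*\le e^{\delta-1}$. Consequently
$$G(B_0)^2\le\frac{4e^{\delta-1}}{\alpha K}\,V+o(\ell). \tag{17}$$
Inserting (16) and letting $\delta\to0$ gives
$$G(B_0)\le\ell_1+o(\ell). \tag{18}$$

### D. The two contributions exclude each other

If $G(B_{\rm s})$ stays bounded, then (15) and (18) prove (3). Otherwise we may assume $G(B_{\rm s})\to\infty$. We show that then $G(B_0)=o(\ell)$. Only the case $y<L^4$ needs attention.

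Fix an integer $n\ge1$. Since $[1]_{B_{\rm s}}\ge G(B_{\rm s})$, there is $B'\subset B_{\rm s}$ with $[1]_{B'}=n$. Take $r_i=L^{n+1}\min(a_i/a_*,1)$ on $B_0$. We still have $C_1=o(\alpha V)$.

In $\Phi$, keep the tuples with exactly one active literal of $B_0$ and exactly $n$ literals of $B'$, of either sign. Each of the latter has $q\ge1/L$. Treating the other positions as in (7), we find
$$\Phi\ge(1-o(1))\,e^{-n}\frac{(2n)^n}{n!}\,V\ge(1-o(1))\frac{2^n}{e\sqrt n}\,V .$$
Since $n$ is arbitrary, (5) gives $V=o(1/x)$. Then (17) gives $G(B_0)=o(\ell)$. Together with (9) and (15), this proves (3) and Proposition 1. ∎

## V. TRIAL STATES

We use the following version of the Achlioptas–Peres bound [8], proved in Appendix B. The *load* of a set of clauses is the sum of $2^{-k}$ over their lengths $k$.

**Lemma 6.** *Consider clauses on $n$ spins with prescribed lengths in $[K/2,K]$ and independent uniform literals. If the load is at most $(1-e^{-2\sqrt K})\,n\ln2$, they are satisfiable with probability at least $1-o(1)-o_n(1)$.*

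Both constructions start from a fixed set $U$ of $fN$ spins, with $f=o(1)$. Call a constraint *crowded* if more than $K/2$ of its positions lie in $U$. The mean number of crowded constraints is at most $4^Kf^{K/2}N=o(fN)$.

From each crowded constraint, keep the first two literals on distinct spins of $U$. W.h.p. these exist. They form a random 2-SAT instance of density $o(1)$, and random 2-SAT of density below 1 is satisfiable w.h.p. [14]. Fix the spins appearing in it so as to satisfy it. The remaining set $U'\subset U$ has size $(1-o(1))fN$. The uncrowded constraints are independent of these choices.

### A. Subcube state

Take $Kf=(1-\delta)\ell_0$, and remove from each uncrowded constraint its literals in $U$. The resulting load is w.h.p. at most $\{\alpha(1+f)^K+o_N(1)\}N$. Since
$$x(1+f)^K/(1-f)\le e^{-\delta\ell_0/2},\qquad \ell_0\ge e^{-\sqrt K},$$
Lemma 6 applies to the spins outside $U$. With probability $1-o(1)$, all spins of $U'$ can therefore be left unassigned, and
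$$\|\mathcal A\|\ge D\ge(1-\delta-o(1))\,\ell_0N/K. \tag{19}$$

### B. Hard-core gas state

This state is needed only when $\ell_1>\ell_0$, so we may assume $x\to0$. Take $Kf=(1-\delta)/x$. Define $\xi$ on $U$ by keeping the values already fixed and setting $\xi_i=+1$ on $U'$.

Call an uncrowded constraint *heavy* if at least two of its literals in $U$ are true in $\xi$. Call it *light* otherwise. After removal of their literals in $U$, the light constraints have mean load at most
$$\alpha(1+Kf)N=(1-\delta+x)N\ln2 .$$
By the law of large numbers and Lemma 6, with probability $1-o(1)$ they can be satisfied by the spins outside $U$. This completes $\xi$. The heavy constraints have not been examined, so they remain a Poisson process.

Let $\mathcal I$ be the family of sets $I\subset U'$ such that no heavy constraint has all its $\xi$-true literals on $I$. This family contains the empty set and is closed under taking subsets. Flipping any $I\in\mathcal I$ in $\xi$ gives a solution.

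Put $\rho=1/(\alpha K^2)$, and fix $I\subset U'$ with $|I|\le\rho N$. Say that $I$ *blocks* $i\in U'\setminus I$ if some heavy constraint has all its $\xi$-true literals on $I\cup\{i\}$, with at least one on $i$. The mean number of such constraints is at most
$$\alpha K\{(1+\rho)^{K-1}-1\}+o_N(1)=1+o(1).$$
For different $i$ these families of constraints are disjoint, so the blocking events are independent.

By Hoeffding's inequality, at least $(e^{-1}-\delta)fN$ spins are unblocked, except with probability $e^{-\delta^2fN}$. Since $\rho/f=O(1/K)$, there are only $e^{o(1)fN}$ choices of $I$. W.h.p. the bound therefore holds for all of them.

Let $n_k$ count the members of $\mathcal I$ of size $k$. Adding an unblocked spin to a member gives another member. Thus, for $k\le\rho N$,
$$(k+1)n_{k+1}\ge(e^{-1}-\delta)fN\,n_k .$$
Let $\psi_k$ be the normalized uniform superposition of the corresponding $n_k$ solutions. Then
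$$(\psi_k,\mathcal A\psi_{k+1})=(k+1)\sqrt{n_{k+1}/n_k}\ge\sqrt{(k+1)(e^{-1}-\delta)fN}.$$
As in the usual estimate for a Hamming ball, take the normalized sum of the $\psi_k$ over the $\lfloor\sqrt N\rfloor$ levels just below $\rho N$. This gives
$$\frac{\|\mathcal A\|}N\ge2\sqrt{(e^{-1}-\delta)f\rho}-o_N(1)\ge(1-O(\delta))\frac{\ell_1}K. \tag{20}$$

Since $0\le D\le\|\mathcal A\|\le N$, Proposition 1 and Eqs. (19) and (20) prove Theorem 1. ∎

## VI. SMALL BUT FINITE TRANSVERSE FIELD

For a satisfiable instance, $E_0\le-\Gamma\|\mathcal A\|$. The subcube of Sec. V A gives $\mathcal H_{\rm eff}=-\Gamma|U'|$ when $m_i=0$ on $U'$. One constraint changes $E_0$ and $\min\mathcal H_{\rm eff}$ by at most 2, so both have variance $O(N)$. The bounds of Sec. V hold with probability above $1/2$, and therefore pass to the averages $F$ and $F_{\rm st}$. It remains to bound the two energies from below.

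Let $\psi\ge0$ be a ground state, and assume $E_0\le0$, since otherwise there is nothing to prove. Let $W(s)$ be the set of constraints violated by $s$. Under $\psi^2$, the mean of $|W|$ is at most $\Gamma N/2$. We split the flips in $(\psi,\sum_i\hat\sigma_i^x\psi)$ into three groups.

1. Flips that preserve $W$, with $|W|\le\kappa N$, contribute at most $(1+o(1))\ell N/K$. This is Proposition 1 applied to each $W$.
2. Flips that preserve a larger $W$ contribute at most $N\Gamma/(2\kappa)$, by Markov's inequality.
3. If flipping $i$ changes $W$, then a constraint containing $i$ is violated before or after the flip. Let $\nu_i$ be the $\psi^2$-probability that some constraint containing $i$ is violated. These flips contribute at most $2\sum_i\sqrt{\nu_i}\le N\sqrt{2K\Gamma}$.

After division by $N$, the last two contributions vanish as $\Gamma\to0$. Since $\mathcal H_{\rm cl}\ge0$, this proves $-F/\Gamma\simeq\ell/K$.

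For the static energy, suppose $\mathcal H_{\rm eff}(m)\le0$, and put $\zeta=\Gamma^{1/(2K)}$. Fix $s_i={\rm sgn}\,m_i$ when $|m_i|\ge1-2\zeta$, and leave the other spins unassigned. A constraint with no true literal on a fixed spin contributes at least $2\zeta^K$ to the first sum in $\mathcal H_{\rm eff}$. That sum is at most $\Gamma N$, so there are at most $N\sqrt\Gamma/2$ such constraints.

For small $\Gamma$ this number is below $\kappa N$. Proposition 1 then bounds the number of unassigned spins, and
$$\sum_i\sqrt{1-m_i^2}\le(1+o(1))\ell_0N/K+2N\sqrt\zeta .$$
Letting $\Gamma\to0$ completes the proof of Theorem 2. ∎

## VII. CONCLUSION

We have determined the leading large-$K$ value of Quantum Model B in the range (2). The same value governs the ground state energy when the thermodynamic limit is taken before $\Gamma\to0$.

Two states compete. In the first, about $N\ell_0/K$ spins point along the field and the rest are fixed. This is the structure $m\in\{0,\pm1\}$ found in Ref. [1] within the static approximation. In the second, about $N/(xK)$ spins take part, but only a fraction of order $1/K$ of them is flipped at a time. The flipped spins avoid each other, which a product state cannot describe. The upper bound shows that neither a combination of these states nor any state with intermediate flip probabilities does better at leading order.

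The result has three limitations. It is asymptotic in $K$ and gives no numerical estimate for $K=3$. It does not cover the window $1-x<e^{-\sqrt K}$, which contains the satisfiability threshold itself. Finally, the change of branch at $\gamma_*$ is proved for the leading asymptotics only. It suggests a first-order transition inside the satisfiable phase, but we have not proved a singularity at fixed $K$.

## APPENDIX A: PROOF OF LEMMA 3

Start from a nonnegative top eigenvector of $\mathcal A$ supported in one component, and let $s$ have the law given by its square. Let $i_1,i_2,\dots$ be independent uniform sites. Let $H_k$ be the conditional entropy of $Y_{i_{k+1}}$ given $Y_{i_1},\dots,Y_{i_k}$, averaged over the sites. The sequence $H_k$ is nonincreasing and lies in $[0,\ln4]$.

Choose $k$ uniformly from $\{0,\dots,n-1\}$, where $n=\lceil\sqrt N\rceil$, and condition on $Y_{i_1},\dots,Y_{i_k}$. Consider the relative entropy between the conditional law of the next $K$ variables and the product of its marginals. Its mean is
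$$\frac1n\sum_{k<n}\sum_{j<K}(H_k-H_{k+j})\le\frac{K^2\ln4}n .$$

Let $\psi$ be the square root of the conditional law of $s$. A flip of spin $j$ can change $Y_i$ only if $j=i$ or the two spins share a constraint. On average, at most $n(1+2K^2\gamma)$ spins can therefore change the conditioned values. Each such spin contributes at most 1 to the original quadratic form. The contributions of all other spins are preserved on average.

Hence the nonnegative quantity $\|\mathcal A\|-(\psi,\mathcal A\psi)$ has mean at most $n(1+2K^2\gamma)$. By Markov's inequality, there is a conditioning for which both this quantity and the site-averaged relative entropy are at most three times their mean bounds. Pinsker's inequality completes the proof. ∎

## APPENDIX B: PROOF OF LEMMA 6

We use the weighted second moment method of Ref. [8]. For a clause of length $k$, let $\sigma_j=+1$ if its $j$th literal is true and $\sigma_j=-1$ otherwise. Let $\beta=2^{-k}(1+O(k2^{-k}))$ solve $\beta=2^{-k}(1+\beta)^k$. Give the clause the weight
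$$\prod_j(1-\beta\sigma_j)-\beta\prod_j(1-\sigma_j).$$
This weight is nonnegative and vanishes when the clause is violated. Its Fourier coefficients of degree $j$ equal $(-1)^j(\beta^j-\beta)$, so those of degree one vanish.

Take two assignments with overlap $q\in[-1,1]$. The mean product of their weights, divided by the squared mean weight, is
$$1+\sum_{j\ge2}\binom kj\frac{(\beta-\beta^j)^2}{(1-\beta)^2}\,q^j\le\exp\{(1+e^{-K/4})\,2^{-k}g_k(|q|)\},$$
where
$$g_k(q)=2^{-k}\sum_{j\ge2}\binom kjq^j .$$
Let $X$ be the sum over assignments of the product of all clause weights, and put $\eta=\frac12e^{-2\sqrt K}$. The bound on the load gives
$$\frac{\mathbb EX^2}{(\mathbb EX)^2}\le\mathbb E\exp\Big\{n(1-\eta)(\ln2)\max_kg_k(|q|)\Big\},$$
where $q$ is now the mean of $n$ independent signs.

For $|q|\le1/2$ we have $g_k(|q|)\le4(3/4)^{K/2}q^2$. Since $\mathbb Ee^{cnq^2}\le(1-2c)^{-1/2}$ for $0\le c<1/2$, this region contributes at most $1+o(1)$.

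For $|q|=1-2t$ with $0\le t\le1/4$, each value of $q$ contributes at most $e^{n\phi(t)}$, where
$$\phi(t)=h(t)-\ln2+(1-\eta)(1-t)^{K/2}\ln2 .$$
If $t\le e^{-3\sqrt K}$, then $h(t)<\eta\ln2$. For larger $t$ and large $K$,
$$h(t)\le\min\{0.82\ln2,\ t(1+3\sqrt K)\}\le(1-e^{-Kt/2})\ln2 .$$
Thus $\phi<0$ on $[0,1/4]$, and this region contributes $o_n(1)$. The lemma follows from $\mathbb P(X>0)\ge(\mathbb EX)^2/\mathbb EX^2$. ∎
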